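# A Short Proof of Logarithmic Weak Regret for Recency-Based Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof that the recency-based sensing policy of Oksanen and Koivunen has logarithmic weak regret. Their theorems are stated in expectation, whereas their arguments concern almost every sample path. We prove the almost sure result for every admissible exploration bonus, by one argument that covers both i.i.d. and Gilbert-Elliot rewards. In expectation the statement is false in this generality. We prove it for i.i.d. rewards and their general-purpose bonus $\sqrt{2\ln x}$, with the leading constant they predicted, and show that the factor 2 cannot be reduced. For Markovian rewards we prove it for a bonus scaled to the best band, and show that no fixed bonus works for all chains.

*Index Terms*—Cognitive radio, restless multi-armed bandit, recency-based exploration, martingales, Hardy's inequality

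## I. INTRODUCTION

A secondary user in a cognitive radio network must decide which frequency band to sense without knowing which one offers the highest data rate. This is a multi-armed bandit problem. It is restless, because the bands keep evolving while they are not observed. The loss relative to always using the best band is called the weak regret.

Oksanen and Koivunen [1] proposed an index policy whose exploration bonus depends on how recently a band was sensed. Their main result is that its weak regret is logarithmic, for i.i.d. rewards [1, Theorem 1] and for two-state Markovian rewards [1, Theorem 2].

This result has two readings. The proofs in [1], and their summary in [1, Sec. IV-C], concern growth with probability 1. The theorems themselves assert growth in expectation. The passage from one to the other, at [1, (18) and (25)], is not justified, since the random time at which logarithmic growth begins may have a heavy tail. We prove the first reading in full. The second is false for general bonuses, so we prove it under an explicit condition and show that a condition is necessary.

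### A. Contributions and structure of the paper

- One short argument replaces both proofs in [1]. It needs no reduction to two bands, no proof that every band is sensed infinitely often, and no separate accounting of idle and occupied cycles. Its only outside tool is the strong law for martingales.
- A second argument supplies the missing passage to expectation. For i.i.d. rewards it covers the bonus $\sqrt{2\ln x}$ of [1, (10)].
- Counterexamples show that the bonus $\sqrt{c\ln x}$ gives logarithmic expected regret on all i.i.d. instances only if $c\ge2$. No bonus does so on all Markovian instances.

Section II reviews related work and Section III sets up the problem. Section IV describes the policy and states the regret bounds, which are proved in Appendices A and B. Section V contains the counterexamples, and Section VI concludes.

## II. RELATED WORK

Lai and Robbins [3] established the logarithmic lower bound for independent rewards, and Auer et al. [4] attained this order with a simple confidence-based index. Tekin and Liu [5] used regenerative cycles to treat restless Markovian rewards. Their exploration constant, like ours, depends on the chains.

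The only analyses of the recency-based policy known to us are [1] and its precursor [2]. We take from them the idea that the sensing times of a suboptimal band are eventually geometrically spaced. The paper [2] uses the bonus $\sqrt{\ln x}$ and studies the expected sensing times. These do not control the expected number of sensings, and Theorem 3 below applies to that bonus.

Cowan and Katehakis [6] derived almost sure regret bounds for other policies from the strong law alone, and pointed out that such bounds need not hold in expectation. Fan and Glynn [7] showed that serial dependence can give confidence-based policies polynomial expected regret. Section V exhibits related effects for recency-based policies.

Several devices below are standard. Splitting the decisions at a level just below the best mean is common in the analysis of index policies [8, Ch. 8]. The correction term in (5) is the two-state case of the Poisson equation method [9, Ch. 17]. The telescoping behind (9) is Elliott's proof of Hardy's inequality [10]. Theorem 3 uses the usual change of measure for large deviation lower bounds.

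## III. PROBLEM FORMULATION

### A. System model

There are $K$ independent bands, and one is sensed in each slot $n=1,2,\dots$. Band $k$ offers a reward $x_k(n)\in[0,1]$ with mean $\mu_k$. We consider two models.

- *I.i.d. model.* The rewards of each band are i.i.d. in time. Here we set $\rho_k=1$.
- *Markov model.* Band $k$ is a stationary chain on $\{0,1\}$ with transition probabilities $P^k_{01},P^k_{10}>0$, and it pays $r_0^k$ or $r_1^k$ according to its state. Here we set $\rho_k=P^k_{01}+P^k_{10}$, so that $\mu_k=(P^k_{10}r^k_0+P^k_{01}r^k_1)/\rho_k$.

Let $\mathcal F_n$ record the evolution of all bands, and all decisions, up to the end of slot $n$.

### B. Objective

Fix a band $*$ of largest mean, which need not be unique. Put $\Delta_k=\mu_*-\mu_k$ and assume that some $\Delta_k$ is positive. If band $k$ is sensed in $M_k(n)$ of the first $n$ slots, the weak regret is

$$R(n)=\sum_k\Delta_kM_k(n).\tag{1}$$

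Its expectation is the quantity in [1, (1)].

## IV. THE RECENCY-BASED POLICY

A bonus $g$ is *admissible* if it is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Concavity is also assumed in [1], but we do not need it.

The policy works in *rounds*, and begins with one round on each band. From then on, when a round ends at slot $t$, a *decision* gives the next round to a band that maximizes

$$I_k(t)=\bar x_k(t)+g\big(t/\tau_k(t)\big).\tag{2}$$

Here $\bar x_k(t)$ is the sample mean of band $k$, and $\tau_k(t)\le t$ is the last slot in which it was sensed. Ties are broken by any nonanticipating rule. We write

$$C_g=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\ln g^{-1}(\Delta_k)}.$$

### A. Policy for i.i.d. rewards

A round is one slot, and every observation is counted in the sample mean.

**Theorem 1.** *Let the rewards be i.i.d. and let $g$ be admissible.*

*(a) With probability 1, $\limsup_n R(n)/\ln n\le C_g$.*

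*(b) If $g(x)\ge\sqrt{2\ln x}$ for all $x\ge 1$, then $\limsup_n \mathrm E[R(n)]/\ln n\le C_g$.*

*Proof:* See Appendix A for (a) and Appendix B for (b). ∎

For $g(x)=\sqrt{2\ln x}$ we get $C_g=\sum_{k:\Delta_k>0}2/\Delta_k$, which agrees with the prediction in [1, Sec. V-A].

### B. Markovian rewards

A round is now one regenerative cycle: the band is sensed until the state that opened the cycle is seen again. On a newly selected band, the first observation opens the cycle. If the band is kept, the closing observation of the previous cycle opens the next one. The sample mean is taken over completed cycles, each counted with its opening observation and without its closing one. Thus only the last observation before a switch is discarded, as in [1, App. B].

Let $q$ be the least of all the $P^k_{01}$ and $P^k_{10}$. If a round is not over after two slots, the band has left the opening state, and it returns with probability at least $q$ in each later slot. So, given the history before a round, its length $\ell$ satisfies

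$$\mathrm P\{\ell>2+j\}\le(1-q)^j,\qquad j\ge0.\tag{3}$$

In particular, its conditional mean is at most $\Lambda=2+1/q$.

**Theorem 2.** *Let the rewards be Markovian and let $g$ be admissible.*

*(a) With probability 1, $\limsup_n R(n)/\ln n\le \Lambda C_g$.*

*(b) If $g(x)\ge\rho_*^{-1}\sqrt{2\ln x}$ for all $x\ge1$, then $\limsup_n \mathrm E[R(n)]/\ln n\le \Lambda C_g$.*

*Proof:* See Appendix A for (a) and Appendix B for (b). ∎

The bonus $\sqrt{2\ln x}$ qualifies whenever $\rho_*\ge1$. This includes the rapidly varying scenario of [1, Fig. 12], but not the slowly varying one of [1, Fig. 11].

### C. Intuition on the proofs

Two observations drive Appendix A. First, a cycle ends in the state where it began, so adding a multiple of the one-step increment to each reward leaves the sample mean unchanged. The right multiple turns the centered rewards into martingale differences. Second, the index of the best band eventually stays above $\mu_*-\epsilon$. Its sample mean ensures this if it is sensed often, and its bonus ensures it otherwise.

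For the expectation we must know how long this takes. With the bonus $\sqrt{c\ln x}$, underestimating the best band by $a$ can postpone its next sensing by a factor $e^{a^2/c}$. These factors multiply, so the delay is governed by a sum of squared running means. Hardy's inequality bounds such sums, and its sharp constant gives the threshold $c=2$.

## V. CHOOSING THE EXPLORATION BONUS

We now show that parts (b) need a hypothesis on $g$. This section is not used in the appendices. Write $z_+=\max(z,0)$.

### A. Bernoulli rewards

Take two Bernoulli bands, a number $\theta$ with $0<\theta<\mu_2<\mu_1$, and $g(x)=\sqrt{c\ln x}$. We may generate the successive observations of the two bands in advance and independently. Denote those of band 1 by $X_1,X_2,\dots$, with running means $\bar X_s$.

Let $A$ be the event that all running means of band 2 are at least $\theta$. Then $\mathrm P(A)>0$. Indeed, by the strong law the partial sums of (reward $-\ \theta$) stay above some constant with positive probability, and a long initial run of ones offsets that constant.

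On $A$, band 1 can be selected only when its index is at least $\theta$. By (2), its $(m+1)$th sensing then comes no earlier than time $e^{G_m}$, where

$$G_m=\frac1c\sum_{s=1}^m(\theta-\bar X_s)_+^2 .$$

Hence, for $n\ge m$,

$$\mathrm E[M_2(n)]\ge(n-m)\,\mathrm P(A)\,\mathrm P\{e^{G_m}>n\}.\tag{4}$$

*Example.* Let $c=1/2$, the value proposed for Bernoulli rewards in [1, (13)]. Take $\mu_1=5/6$, $\mu_2=0.81$ and $\theta=4/5$. With probability $6^{-j}$ we have $X_1=\dots=X_j=0$. In that case $\bar X_s\le(1-j/s)_+$, so for large $j$

$$G_{5j}\ge 2j\int_0^5\Big(\min\{1,1/v\}-\tfrac15\Big)^2dv-2=(3.2-0.8\ln5)j-2>1.9j.$$

Since $\ln6<1.8$, taking $j=\lceil(\ln n)/1.9\rceil$ and $m=5j$ in (4) gives $\mathrm E[R(n)]=\Omega(n^{1/19})$.

**Theorem 3.** *If $g(x)=\sqrt{c\ln x}$ with $0<c<2$, there are two Bernoulli bands for which $\mathrm E[R(n)]$ is not $O(\ln n)$.*

*Proof:* Let $f(v)=v^{-1/2}$ on $[b,1]$ and $f=0$ on $[0,b)$, and put $F(v)=v^{-1}\int_0^vf$. Direct integration gives $\int_0^1f^2=\ln(1/b)$ and $\int_0^1F^2\ge4\ln(1/b)-16$. As $c<2$, we can fix $b\in(0,1)$ so that

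$$\kappa=\frac1c\int_0^1F^2-2\int_0^1f^2>0.$$

For small $\delta>0$, take $\mu_1=\frac12$, $\mu_2=\frac12-\delta^2$ and $\theta=\frac12-2\delta^2$. Let $Q$ be the law under which $X_1,\dots,X_m$ are independent Bernoulli variables with means $\frac12-\delta f(i/m)$. Let $d$ denote the binary Kullback-Leibler divergence. A change of measure and Jensen's inequality give

$$\ln\mathrm E[e^{G_m}]\ge\mathrm E_Q[G_m]-\sum_{i=1}^m d\big(\tfrac12-\delta f(i/m)\,\big\|\,\tfrac12\big).$$

By convexity, $\mathrm E_Q[G_m]\ge c^{-1}\sum_{s\le m}(\theta-\mathrm E_Q\bar X_s)_+^2$. Passing to the limit in these Riemann sums and using $d(\frac12-z\|\frac12)=2z^2+O(z^4)$, we get

$$\liminf_m\frac{\ln \mathrm E[e^{G_m}]}m\ge\int_0^1\Big[\frac{(\delta F-2\delta^2)_+^2}{c}-d\big(\tfrac12-\delta f\,\big\|\,\tfrac12\big)\Big]dv=\kappa\delta^2+O(\delta^3).$$

Fix $\delta$ so that this is positive. Then $\mathrm E[e^{G_m}]$ grows exponentially in $m$.

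If $\mathrm E[M_2(n)]$ were $O(\ln n)$, then (4) would give $\mathrm P\{e^{G_m}>n\}=O(n^{-1}\ln n)$ uniformly for $n\ge2m$. Since $G_m\le m/c$, summing over $n\le e^{m/c}$ would give $\mathrm E[e^{G_m}]=O(m^2)$, a contradiction. ∎

### B. Markovian rewards

**Theorem 4.** *For every admissible $g$ and every $\alpha\in(0,1)$, there are two ergodic Markovian bands for which $\mathrm E[R(n)]=\Omega(n^{1-\alpha})$.*

*Proof:* Let $\gamma=g^{-1}(1/8)$ and define $\beta\in(0,1)$ by $(1-\beta)^9=\gamma^{-\alpha}$. Give band 1 the parameters $r_0=1$, $r_1=0$ and $P_{01}=P_{10}=\beta$, so that $\mu_1=1/2$. Let band 2 be any ergodic chain with rewards $1/4$ and $1/3$.

Let $m$ be the least integer with $\gamma^m>n$. Consider the event that

- the first round on band 1 sees state 0, then state 1 exactly $8m-1$ times, then state 0, and
- in each of its next $m-1$ rounds that takes place, the opening state repeats at once.

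This event has probability at least $\frac12\beta^2(1-\beta)^{9m}\ge\frac12\beta^2(\gamma n)^{-\alpha}$.

On it, $\bar x_1\le1/8$ after each of the first $m$ rounds on band 1, while $I_2\ge1/4$ always. After each of these rounds, band 1 is therefore selected only when $t\ge\gamma\tau_1(t)$. So its $(m+1)$th round begins after slot $n$. Its first $m$ rounds take at most $10m$ slots, whence $M_2(n)\ge n-10m=n-O(\ln n)$. ∎

## VI. CONCLUSIONS

Almost sure logarithmic regret of the recency-based policy follows, in both reward models, from the strong law and one counting inequality. Logarithmic expected regret also requires a large enough bonus. Among the bonuses $\sqrt{c\ln x}$, it holds for all i.i.d. rewards in $[0,1]$ exactly when $c\ge2$. For Markovian rewards $c\ge2/\rho_*^2$ suffices and some dependence on the chain is unavoidable, although we do not claim that this threshold is sharp.

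## APPENDIX A
## PROOF OF THEOREMS 1(a) AND 2(a)

We use the strong law for martingales [11, Theorem 2.18]: if $D_1,D_2,\dots$ are martingale differences with $\sup_i\mathrm E[D_i^2]<\infty$, then $s^{-1}\sum_{i\le s}D_i\to0$ almost surely.

**Sample means.** Let $u_i$ be the slot of the $i$th counted observation of band $k$. In the i.i.d. model put $y_{k,i}=x_k(u_i)$. In the Markov model put

$$y_{k,i}=x_k(u_i)+\frac{x_k(u_i+1)-x_k(u_i)}{\rho_k}.\tag{5}$$

If there is no such observation, put $y_{k,i}=\mu_k$. The added terms in (5) cancel over each cycle. So at every decision $\bar x_k$ equals $\bar y_{k,s}=s^{-1}\sum_{i\le s}y_{k,i}$, where the sample size $s$ is at least the number of rounds completed on band $k$.

The event $\{u_i=u\}$ lies in $\mathcal F_{u-1}$ in the i.i.d. model and in $\mathcal F_u$ in the Markov model. In the latter, checking the two states gives

$$\mathrm E[x_k(u+1)-x_k(u)\mid\mathcal F_u]=\rho_k\big(\mu_k-x_k(u)\big).$$

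Thus, given the past ($\mathcal F_{u_i-1}$ or $\mathcal F_{u_i}$, respectively), $y_{k,i}$ has mean $\mu_k$ and lies in an interval of length $1/\rho_k$. Hence $\bar y_{k,s}\to\mu_k$ almost surely.

**Counting rounds.** Fix $\epsilon>0$ with $2\epsilon$ below every positive gap. Let $L$, almost surely finite, be the least positive integer such that $|\bar y_{k,s}-\mu_k|\le\epsilon$ for all $k$ and all $s\ge L$.

Call a decision *low* if all indices are below $\mu_*-\epsilon$, and *high* otherwise. The total number $B$ of low decisions is finite. Indeed, either band $*$ completes $L$ rounds, after which $I_*\ge\mu_*-\epsilon$, or it is sensed finitely often and $I_*\to\infty$.

Let $k$ be suboptimal and put $\gamma_k=g^{-1}(\Delta_k-2\epsilon)>1$. Once $k$ has completed $L$ rounds, a high decision can select it at time $t$ only if $g(t/\tau_k(t))\ge\Delta_k-2\epsilon$, that is, $t\ge\gamma_k\tau_k(t)$. The $j$th such time is therefore at least $\gamma_k^j$, and

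$$\#\{\text{high decisions selecting }k\text{ by time }n\}\le L-1+\frac{\ln n}{\ln\gamma_k}.\tag{6}$$

So the number $N_k(n)$ of rounds begun on band $k$ by slot $n$ satisfies

$$N_k(n)\le B+L+\frac{\ln n}{\ln\gamma_k}.\tag{7}$$

In the i.i.d. model $M_k=N_k$. In the Markov model, apply the strong law to the round lengths minus their conditional means, giving length 0 to rounds that never occur. By (3), the first $j$ rounds on band $k$ take at most $(\Lambda+o(1))j$ slots. Dividing (7) by $\ln n$, and letting $n\to\infty$ and then $\epsilon\downarrow0$, proves both claims. ∎

## APPENDIX B
## PROOF OF THEOREMS 1(b) AND 2(b)

We keep the notation of Appendix A and use Hoeffding's bounds [12]. If, given the past, each $D_i$ has mean 0 and lies in an interval of length $w$, then

$$\mathrm E[e^{\lambda D_i}\mid\text{past}]\le e^{\lambda^2w^2/8},\qquad \mathrm P\Big\{\Big|\sum_{i\le s}D_i\Big|>\epsilon s\Big\}\le2e^{-2\epsilon^2s/w^2}.$$

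Summing the second bound over the bands and over $s\ge m$ shows that $\mathrm P\{L>m\}$ decays exponentially, so $\mathrm E[L]<\infty$. In the Markov model $\mathrm E[M_k(n)]\le\Lambda\mathrm E[N_k(n)]$, because whether a round contributes to $N_k(n)$ is known before it starts. By (7), it remains only to prove $\mathrm E[B]<\infty$ for each fixed $\epsilon$. The constants below may depend on $\epsilon$, $g$ and the bands.

Let $Y_i=\rho_*(\mu_*-\epsilon-y_{*,i})$, with running means $\bar Y_s$ and $\bar Y_0=0$. Put

$$a_s=\max(\bar Y_s,0),\qquad H_m=\frac12\sum_{s=1}^ma_s^2 .$$

**A late low decision forces $H_m$ to be large.** Let $t\ge3$ and $m=\lceil\ln^2t\rceil$. Suppose that a low decision occurs at time $t$, that $L\le m$, and that no round so far has lasted more than $m$ slots. We claim that, for a constant $C$,

$$t\le Cm^2e^{H_m}.\tag{8}$$

At time $t$ every optimal band has sample mean below $\mu_*-\epsilon$. So its sample size, and hence its number of completed rounds, is less than $m$. Together with (6), this shows that only $O(m)$ decisions so far were high.

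Give slot $u$ the weight $1/u$. Call a round completed by time $t$ *ordinary* if it is not on band $*$ and it ends with a low decision. Every other completed round is initial, is on band $*$, or ends with a high decision. These $O(m)$ rounds contain $O(m^2)$ slots, so their total weight is at most $2\ln m+O(1)$.

Suppose an ordinary round ends at time $v$, when band $*$ has sample size $s$ and was last sensed at $\tau$. Then

$$\sqrt{2\ln(v/\tau)}\le\rho_*\,g(v/\tau)<\rho_*(\mu_*-\epsilon-\bar y_{*,s})\le a_s.$$

So the round lies in $(\tau,\tau e^{a_s^2/2}]$, whose slots weigh at most $a_s^2/2$ in total. Since $s<m$ and $s$ determines $\tau$, all ordinary rounds together weigh at most $H_m$. The first $t$ slots weigh at least $\ln t$, and (8) follows.

**$H_m$ is rarely large.** Let $\eta=\rho_*\epsilon<1$. Given the past, $Y_s$ has mean $-\eta$ and lies in an interval of length 1. In particular $|Y_s|\le2$, so $0\le a_s\le2$ and $|a_s-a_{s-1}|\le4/s$.

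We have $Y_s=s\bar Y_s-(s-1)\bar Y_{s-1}$ and $2a_s\bar Y_{s-1}\le a_s^2+a_{s-1}^2$. Therefore

$$2a_sY_s\ge a_s^2+\big[sa_s^2-(s-1)a_{s-1}^2\big].$$

Summing gives $\sum_{s\le m}a_s^2\le\sum_{s\le m}2a_sY_s$, and hence

$$H_m\le\sum_{s=1}^m\Big(2a_sY_s-\frac{a_s^2}2\Big)\le\sum_{s=1}^m\Big(2a_{s-1}Y_s-\frac{a_{s-1}^2}2\Big)+16\ln(em).\tag{9}$$

Put $p=1+2\eta$. With $a=a_{s-1}$, the first Hoeffding bound gives

$$\mathrm E\big[e^{p(2aY_s-a^2/2)}\mid\text{past}\big]\le e^{-2pa\eta+p^2a^2/2-pa^2/2}=e^{p\eta a(a-2)}\le1.$$

Conditioning successively in (9), we obtain $\mathrm E[e^{pH_m}]\le(em)^{16p}$.

**Summing over time.** By (3), (8) and Markov's inequality,

$$\mathrm P\{\text{a low decision occurs at }t\}\le\mathrm P\{L>m\}+t(1-q)^{m-2}+\Big(\frac{Cm^2}{t}\Big)^p(em)^{16p},$$

where the middle term is absent in the i.i.d. model. Since $m=\lceil\ln^2t\rceil$ and $p>1$, each term is summable in $t$. Thus $\mathrm E[B]<\infty$. ∎

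## REFERENCES

[1] J. Oksanen and V. Koivunen, "An order optimal policy for exploiting idle spectrum in cognitive radio networks," *IEEE Trans. Signal Process.*, vol. 63, 2015. Numbering follows the arXiv version of September 2017.

[2] J. Oksanen, V. Koivunen, and H. V. Poor, "A sensing policy based on confidence bounds and a restless multi-armed bandit model," arXiv:1211.4384, 2012.

[3] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, pp. 4–22, 1985.

[4] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[5] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, vol. 58, pp. 5588–5611, 2012.

[6] W. Cowan and M. N. Katehakis, "Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret," arXiv:1505.02865, 2015.

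[7] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595, 2021.

[8] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[9] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[10] E. B. Elliott, "A simple exposition of some recently proved facts as to convergency," *J. London Math. Soc.*, vol. 1, pp. 93–96, 1926.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
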